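# The optimal rate of uniform oracle efficiency for conditional variance function under two or more error moments

Claude

*Autonomous unpublished manuscript*

**Abstract** In random design regression on $[0,1]^d$, we determine how closely a statistic can reproduce, in supremum norm, the infeasible kernel estimator of the variance function computed from the true errors. The mean is $s$-Hölder, the errors have $q\ge2$ bounded conditional moments, the design density is bounded above and below, the kernel is positive at the origin, and the bandwidth satisfies $n^{\delta}\le nh^d\le n^{1-\delta}$. Provided that $nh^d(\log n)^{1+8s/d}=O(n^{4s/d})$, the minimax rate is found up to a constant factor. It is a sum of three terms, one of which is caused by heavy tails. Given bounds on the constants of the model, it is attained without knowledge of $s$ or $q$. For $d=1$ and $h=n^{-1/5}(\log n)^{-1/2}$, the order $o_p(n^{-1/2})$ is attainable if and only if $s>5/16$ and $1/q<3/10+s/(2s+1)$, whereas Cai and Yang (2015) assumed two derivatives and more than five moments. Under further moment and undersmoothing conditions, the estimator yields an asymptotically exact simultaneous confidence band (SCB) of oracle width.

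**Keywords** Confidence band · Cross-fitting · Heavy tails · Infeasible estimator · Minimax rate · Variance function

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62C20

## 1 Introduction

Inference on a variance function has to contend with an unknown mean, and much of the literature measures the cost of this nuisance. Hall and Carroll (1989) and Fan and Yao (1998) showed that the cost is negligible at a fixed point when the mean is smooth. Wang et al. (2008) and Shen et al. (2020) found the minimax rates under rough means, for fixed and random univariate designs respectively. For a constant variance in higher dimensions, see Aronow and Lopatto (2026) and Dobriban et al. (2026). An SCB calls for a finer comparison, which must hold uniformly and below the scale of the estimation error itself.

To state the problem, let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from

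$$Y=m(X)+\varepsilon,\qquad \mathsf E(\varepsilon\mid X)=0,\qquad \mathsf E(\varepsilon^2\mid X)=\sigma^2(X),\qquad X\in[0,1]^d. \tag{1}$$

An oracle who knows $m$ would smooth the $\varepsilon_i^2$ with bandwidth $h$, obtaining an infeasible estimator $\tilde\sigma^2$. For $d=1$, Cai and Yang (2015) smoothed squared spline residuals instead. Their Theorem 1 states that the result is within $o_p(n^{-1/2})$ of $\tilde\sigma^2$ uniformly in $x$. It assumes that $m$ and $\sigma^2$ are twice continuously differentiable, that the design density is continuous, and that the errors have more than five moments. Cai et al. (2019) and Cai and Wang (2023) carried oracle efficiency over to deterministic designs and to missing covariates.

We find the best possible form of this theorem. Suppose that $m$ is $s$-Hölder and that the errors have $q\ge2$ moments. Under Assumptions (A1)–(A6) below, and for a kernel positive at the origin, the smallest uniform distance from $\tilde\sigma^2$ that a statistic can guarantee is of exact order

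$$\rho_n=\Big(\frac{\log n}{n^2h^d}\Big)^{\frac{2s}{4s+d}}+\sqrt{\frac{\log n}{nh^d}}\,\min\Big\{\sqrt{\frac{\log n}{nh^d}},\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}\Big\}+\frac{n^{\frac1q-\frac{s}{2s+d}}}{nh^d}. \tag{2}$$

Neither $\sigma^2$ nor the design density needs to be continuous. Take $d=1$ and $h=n^{-1/5}$, and ignore logarithms. Then a bounded conditional variance is enough for the order $o_p(n^{-1/2})$ as soon as $s>1/3$. For $s=2$ and $q\ge5/2$ the rate is $n^{-4/5}$, while the bounds in Propositions 1–3 of Cai and Yang (2015) give $n^{-3/5}$ at best.

The closest work in method is that of Newey and Robins (2018), who multiply residuals from two independent fits to remove the bias of a squared residual, and of Fisher and Fisher (2023), who regress such products on covariates. Theorem 1 of the latter bounds the distance to the oracle at one randomly drawn point. That upper bound already contains the powers of $n$ and $h$ in the first two terms of (2). In supremum norm the largest errors matter, and they create the third term. A rough mean calls for undersmoothed fits, while a large error calls for an accurate fit at its own design point. We meet both demands by squaring the residuals of a robust pilot and using the products only in a correction that is clipped cell by cell.

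Several other tools are borrowed. The pilot follows the ideas of Catoni (2012) and Devroye et al. (2016) on sub-Gaussian estimation from two moments. Adaptation uses the method of Lepski (1991). The random sign priors are those of signal detection (Ingster and Suslina 2003), and the band is calibrated as in Chernozhukov et al. (2014).

Section 2 states the main results and Section 3 decomposes the error. Section 4 treats unknown smoothness and Section 5 concludes. Proofs are in the Appendix.

## 2 Main result

Write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$. Put

$$\ell=\log n,\quad \nu=nh^d,\quad u=(\ell/\nu)^{1/2},\quad e_n=(\nu\ell)^{-1/2},\quad r=n^{-s/(2s+d)},\quad r_\infty=(\ell/n)^{s/(2s+d)}.$$

Here $u$ is the order of the width of an SCB, and shifting its centre by $o(e_n)$ leaves its limiting coverage unchanged. With $H_1=(u^2/n)^{1/(4s+d)}$, the three terms of (2) are

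$$\rho_1=H_1^{2s}=u(nH_1^d)^{-1/2}=ur(r/u)^{d/(4s+d)},\qquad \rho_2=u\min(u,r_\infty),\qquad \rho_3=n^{1/q}r/\nu. \tag{3}$$

In particular,

$$\rho_2\le ur\le\rho_1\ \text{ if } u<r,\qquad \rho_1\le ur\le\rho_2\ \text{ if } u\ge r. \tag{4}$$

Fix an integer $p_0\ge0$, let $U(t)$ be the vector of monomials of degree at most $p_0$, and let $t_i=(X_i-x)/h$. The infeasible estimator is

$$\tilde\sigma^2(x)=\sum_{i=1}^n w_i(x)\varepsilon_i^2,\qquad w_i(x)=\nu^{-1}K(t_i)U(0)^TS(x)^{-1}U(t_i),$$

where $S(x)=\nu^{-1}\sum_iK(t_i)U(t_i)U(t_i)^T$. The choices $p_0=0$ and $p_0=1$ give the Nadaraya–Watson and local linear estimators. Singular matrices are inverted in the Moore–Penrose sense.

To imitate $\tilde\sigma^2$, split the indices by their residue modulo 4 into folds $I_a$, $a\in\mathbb Z/4\mathbb Z$. For dyadic $b=2^{-j}$, partition $[0,1]^d$ into cubes of side $b$, called cells. Fix an integer $p\ge1$. Let $\Pi_{a,b}V$ be the least squares fit to $(X_j,V_j)_{j\in I_a}$ by functions that are polynomials of degree less than $p$ on each cell. Fix a smooth Lipschitz function $\psi$ with $\psi(y)=y$ on $[-1,1]$ and $|\psi(y)|\le\min(|y|,2)$. Then $\psi_t(y)=t\psi(y/t)$ clips at level $t$.

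*The pilot.* Let $b_0$ and $b_1$ be the smallest dyadic $b$ with $nb^{2s+d}\ge1$ and $nb^{2s+d}\ge\ell$, respectively. For a constant $\kappa$, and with the sum taken over dyadic $b$, set

$$\bar m_{a,b}=\Pi_{a,b}\,\psi_{b^{-s}}(Y),\qquad \check m_a=\bar m_{a,b_1}+\sum_{b_0\le b<b_1}\psi_{\kappa b^s}\big(\bar m_{a,b}-\bar m_{a,2b}\big). \tag{5}$$

The pilot residuals are $\check\varepsilon_i=Y_i-\check m_{a+1}(X_i)$ for $i\in I_a$.

*The correction.* This step is used only if $u<r$. Let $H$ be dyadic with $H\le H_1<2H$, and put $k=nH^d$ and $\lambda=(\nu k\ell)^{-1/2}$. For $i\in I_a$ let

$$\hat\varepsilon_i'=Y_i-(\Pi_{a+2,H}Y)(X_i),\qquad \hat\varepsilon_i''=Y_i-(\Pi_{a+3,H}Y)(X_i).$$

With $Q$ ranging over the cells of side $H$, the estimator is

$$\hat\sigma^2(x)=\sum_{i=1}^n w_i(x)\check\varepsilon_i^2+\sum_{a,Q}\psi_\lambda\{T_{a,Q}(x)\},\qquad T_{a,Q}(x)=\sum_{i\in I_a,\,X_i\in Q}w_i(x)\big(\hat\varepsilon_i'\hat\varepsilon_i''-\check\varepsilon_i^2\big). \tag{6}$$

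The sum over $(a,Q)$ is omitted if $u\ge r$.

Let $\mathcal H(s,L)$ be the class of functions whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The assumptions are as follows.

- (A1) $m\in\mathcal H(s,L)$ with $0<s\le p$.
- (A2) $\mathsf E(\varepsilon\mid X)=0$ and $\mathsf E(|\varepsilon|^q\mid X)\le M^q$ for some $q\ge2$ and $M>0$.
- (A3) $X$ has a density $f$ with $0<c_f\le f\le C_f$ on $[0,1]^d$.
- (A4) $K$ is a Lipschitz probability density on $\mathbb R^d$, even in each coordinate and zero outside $[-1,1]^d$.
- (A5) $n^\delta\le\nu\le n^{1-\delta}$ for some $\delta>0$.
- (A6) $\rho_1=O(e_n)$, or equivalently $\nu\ell^{1+8s/d}=O(n^{4s/d})$.

All six follow from the assumptions of Cai and Yang (2015). Let $\mathcal P$ be the class of laws satisfying (A1)–(A3) with fixed constants. Below, $c$ and $C$ denote positive constants that depend neither on $n$ nor on the law in $\mathcal P$.

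**Theorem 1** *Under Assumptions (A1)–(A6), if $\kappa$ is a large enough constant, then for all large $n$ and all $z>0$,*

$$\sup_{P\in\mathcal P}P\Big\{\|\hat\sigma^2-\tilde\sigma^2\|_\infty>C(\rho_1+\rho_2+z\rho_3)\Big\}\le z^{-q}+Cn^{-c}. \tag{7}$$

*In particular, $\|\hat\sigma^2-\tilde\sigma^2\|_\infty=O_p(\rho_n)$ uniformly over $\mathcal P$.*

None of the three terms can be reduced. In the next theorem the infimum is over all function-valued statistics $\hat\theta$.

**Theorem 2** *Under Assumptions (A1)–(A5), if $K(0)>0$, then*

$$\lim_{n\to\infty}\inf_{\hat\theta}\sup_{P\in\mathcal P}P\Big[\|\hat\theta-\tilde\sigma^2\|_\infty>c\{\min(\rho_1,e_n)+\rho_2\}\Big]=1, \tag{8}$$

$$\liminf_{n\to\infty}\inf_{\hat\theta}\sup_{P\in\mathcal P}P\Big[\|\hat\theta-\tilde\sigma^2\|_\infty>c\rho_3\Big]>0. \tag{9}$$

*Both bounds hold for any known $f$ satisfying (A3), with errors that are independent of $X$ and have a known law. In (8) this law is Gaussian.*

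The variance function is thus a known constant in these lower bounds. The difficulty lies in predicting the random function $\tilde\sigma^2$.

**Corollary 1** *Assume (A1)–(A5) and $K(0)>0$, and let $0<d_n=O(e_n)$. A statistic with $\|\hat\theta-\tilde\sigma^2\|_\infty=o_p(d_n)$ uniformly over $\mathcal P$ exists if and only if $\rho_n=o(d_n)$. For $d=1$ and $h=n^{-1/5}(\log n)^{-1/2}$, the order $o_p(n^{-1/2})$ is attainable if and only if*

$$s>\frac5{16}\qquad\text{and}\qquad\frac1q<\frac3{10}+\frac{s}{2s+1}.$$

These results compare two estimators, and for small $q$ the oracle itself may be inaccurate. An SCB for $\sigma^2$ therefore needs more.

- (A7) $q>4$ and $\nu\ge n^{4/q+\delta}$; $\operatorname{var}(\varepsilon^2\mid X)\ge c_v>0$; $\sigma^2\in\mathcal H(\beta,L)$ with $0<\beta\le p_0+1$; and $h^\beta+\rho_1=o(e_n)$.

Let $\hat R_i=\check\varepsilon_i^2-\hat\sigma^2(X_i)$ and $\hat V^2(x)=\sum_iw_i^2(x)\hat R_i^2$. Draw standard normal variables $G_i$, independent of each other and of the data. Let $\hat Q(\alpha)$ be the $(1-\alpha)$-quantile, given the data, of $\sup_x|\sum_iw_i(x)\hat R_iG_i|/\hat V(x)$.

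**Theorem 3** *Under Assumptions (A1)–(A7), with $\kappa$ as in Theorem 1 and $\alpha\in(0,1)$,*

$$P\Big\{\sigma^2(x)\in\hat\sigma^2(x)\pm\hat Q(\alpha)\hat V(x)\ \text{ for all }x\in[0,1]^d\Big\}\to1-\alpha$$

*uniformly over the laws satisfying the assumptions. The ratio of the width of this band to that of the infeasible band, formed in the same way from $\tilde\sigma^2$ and the $\varepsilon_i^2$, tends to 1 in probability uniformly in $x$.*

For $d=1$, $\beta=2$, $p_0=1$ and the bandwidth of Corollary 1, the rate conditions in (A7) read $q>5$ and $s>1/5$. For $s\le1/5$, no statistic is within $o_p(e_n)$ of the oracle uniformly over $\mathcal P$. The value $1/5$ agrees with the transition in the estimation rates of Wang et al. (2008) and Shen et al. (2020).

## 3 Error decomposition

Let $g_i=\check\varepsilon_i-\varepsilon_i$ be the pilot errors. By (6), $\hat\sigma^2-\tilde\sigma^2=\mathrm I+\mathrm{II}$, where

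$$\mathrm I(x)=2\sum_iw_i(x)\varepsilon_ig_i,\qquad \mathrm{II}(x)=\sum_iw_i(x)g_i^2+\sum_{a,Q}\psi_\lambda\{T_{a,Q}(x)\}.$$

Heavy tails affect only I, and the correction affects only II.

When $u<r$, put $\Lambda=\nu\lambda$. In this case (3) and (A6) give

$$c\ell^2\le k\le r^{-2},\quad H\le\min(b_0,h),\quad kH^{2s}\le1,\quad \nu/k=\ell\Lambda^2,\quad\Lambda\ge1,\quad H^{2s}+\ell\lambda\le C\rho_1. \tag{10}$$

Three properties of the pilot are needed. Let $\bar r=r+\min(u,r_\infty)$ and $\Phi_A(y)=y^2/(y+A)$ for $y\ge0$. For $g\in\mathbb R^{I_a}$, let $\gamma_Q(x)$ be the sum of $g_i^2$ over those $i\in I_a$ with $X_i\in Q$ and $|X_i-x|\le h$. Define $\mathcal K_{a,s}$ as the set of $g\in\mathbb R^{I_a}$ such that, for all $x$,

$$\sum_{i}\big(e^{|g_i|/r}-1\big)\le n,\qquad \sum_{|X_i-x|\le h}g_i^2\le\nu\bar r^2,\qquad \sum_Q\Phi_\Lambda\{\gamma_Q(x)\}\le\ell\Lambda. \tag{11}$$

The last inequality is imposed only if $u<r$. The left sides are even convex functions of $g$ that vanish at zero. Hence $\mathcal K_{a,s}$ is closed, convex and symmetric.

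**Proposition 1** *Under Assumptions (A1)–(A6), if $\kappa$ is large enough, there is a constant $B$ such that $(g_i)_{i\in I_a}\in B\mathcal K_{a,s}$ for all $a$, with probability at least $1-Cn^{-c}$.*

The next two propositions apply to any pilot whose values on $I_a$ depend only on the design and on the responses in $I_{a+1}$. For a constant $B$, let $\mathcal E_B$ be the event that its errors lie in $B\mathcal K_{a,s}$ for all $a$.

**Proposition 2** *Under Assumptions (A1)–(A6), for all $z>0$,*

$$P\big\{\mathcal E_B,\ \|\mathrm I\|_\infty>C(\rho_1+\rho_2+z\rho_3)\big\}\le z^{-q}+C/n.$$

**Proposition 3** *Under Assumptions (A1)–(A6),*

$$P\big\{\mathcal E_B,\ \|\mathrm{II}\|_\infty>C(\rho_1+\rho_2)\big\}\le C/n.$$

Theorem 1 follows by combining the three propositions. Their constants are uniform over $s\in[s_0,p]$ if (A6) holds at $s_0>0$. Propositions 1 and 3 use (A2) only through $\mathsf E(\varepsilon\mid X)=0$ and $\sigma\le M$, so their constants do not involve $q$.

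## 4 Implementation

The estimator (6) does not use $q$, but it does use $s$. Suppose it is known only that $s\in[s_0,p]$, and let $\mathcal S=\{s_0+j/\ell:j=0,1,\dots\}\cap[s_0,p]$. The pilot and the correction are selected separately.

First, let $\check{\mathbf m}_{a,t}\in\mathbb R^{I_a}$ be the values at $(X_i)_{i\in I_a}$ of the pilot $\check m_{a+1}$ computed with smoothness $t$. Find the largest $t\in\mathcal S$ for which the closed convex set

$$\bigcap_{t'\in\mathcal S,\ t'\le t}\big(\check{\mathbf m}_{a,t'}+\kappa_1\mathcal K_{a,t'}\big) \tag{12}$$

is nonempty. Use its element of least Euclidean norm as the pilot values on $I_a$.

Second, keep this pilot fixed and let $\hat\sigma_t^2$ be (6) with the correction computed for smoothness $t$. Write $\bar\rho(t)$ for $\rho_1+\rho_2$ at smoothness $t$, and take

$$\hat s=\max\big\{t\in\mathcal S:\ \|\hat\sigma_t^2-\hat\sigma_{t'}^2\|_\infty\le\kappa_2\,\bar\rho(t')\text{ for all }t'\in\mathcal S,\ t'\le t\big\}.$$

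**Theorem 4** *Assume (A1)–(A5) with $s\in[s_0,p]$, and assume (A6) at $s_0>0$. Let $\kappa,\kappa_1,\kappa_2$ be large enough constants, chosen in this order; they need not depend on $s$ or $q$. Then $\hat\sigma^2_{\hat s}$ satisfies (7). If (A7) also holds, then so does Theorem 3 for this estimator and its pilot residuals.*

## 5 Conclusions

Under (A1)–(A6) and $K(0)>0$, the minimax rate of uniform oracle efficiency is (2), logarithmic factors included. Not knowing the smoothness or the number of moments costs only a constant factor.

Two limitations remain. When (A6) fails, we prove that the order $o_p(e_n)$ is unattainable, but we do not identify the exact rate. The tuning constants depend on bounds for $L$, $M$, $c_f$ and $C_f$, and their finite-sample calibration is not studied here.

## Appendix A

Throughout, $n$ is large. Let $\mathcal G$ be a grid in $[0,1]^d$ of mesh $n^{-5}$. Partition $[0,1]^d$ into $O(h^{-d})$ equal cubes $E$ of side between $h/2$ and $h$, and let $E^+$ be the $h$-neighbourhood of $E$. Each point lies in a bounded number of the sets $E^+$. The definition of $\psi$ gives

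$$|\psi_t(y)-y|\le2\min(|y|,y^2/t),\qquad \psi_t^2(y)\le2t\min(|y|,y^2/t). \tag{13}$$

### A.1 Preliminaries

For a cell $Q$, let $\varphi_Q$ be the vector of monomials of degree less than $p$ in coordinates that map $Q$ onto the unit cube.

**Lemma 1** *Under Assumptions (A3)–(A5), the following hold with probability at least $1-C/n$.*

*(i) For all $x,y$, at most $C\nu$ indices satisfy $|X_i-x|\le h$, and $w_i(x)=0$ for all other indices. The weights reproduce polynomials of degree at most $p_0$, and*

$$|w_i(x)|\le C/\nu,\qquad |w_i(x)-w_i(y)|\le C|x-y|/(\nu h),\qquad \sum_iw_i^2(x)\ge c/\nu.$$

*If $K(0)>0$, then $w_i(x)\ge c/\nu$ whenever $|X_i-x|\le ch$.*

*(ii) Every cell $Q$ of side $b$ with $nb^d\ge\ell^{3/2}$ contains at most $Cnb^d$ design points. For each $a$, the eigenvalues of*

$$\Gamma_{a,Q}=(nb^d)^{-1}\sum_{j\in I_a,\,X_j\in Q}\varphi_Q(X_j)\varphi_Q(X_j)^T$$

*are at least $c$.*

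*Proof* Let $\chi$ be bounded and supported in a cube of volume $v\ge\ell^{3/2}/n$. For any fixed $D$, Bernstein's inequality gives

$$(nv)^{-1}\Big|\sum_i\{\chi(X_i)-\mathsf E\chi(X_i)\}\Big|\le C\ell^{-1/4} \tag{14}$$

with probability at least $1-n^{-D}$. The sum may run over the whole sample or over one fold. Apply (14) to the cell counts and the entries of each $\Gamma_{a,Q}$. Apply it also, for $x\in\mathcal G$, to the entries of $S(x)$ and to the number of points within $2h$ of $x$. There are polynomially many such sums.

By (A3), the eigenvalues of $\mathsf E\Gamma_{a,Q}$ lie in $[c,C]$. The same is true of $\mathsf ES(x)$, because the rescaled domain contains an orthant of $[-1,1]^d$ and $K$ is positive on an open subset of each orthant. The function $KUU^T$ is Lipschitz, so $S$ has Lipschitz constant at most $Cn^2$, and the eigenvalue bounds extend from $\mathcal G$ to all $x$. The count bound then improves this Lipschitz constant to $C/h$, which gives the two upper bounds on the weights.

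Polynomial reproduction follows from the invertibility of $S(x)$. In particular $\sum_iw_i(x)=1$, and the Cauchy–Schwarz inequality gives $\sum_iw_i^2(x)\ge c/\nu$. Finally, $K(t)U(0)^TS(x)^{-1}U(t)$ is Lipschitz in $t$ with a bounded constant and is at least $cK(0)$ at $t=0$. ∎

Unless stated otherwise, we condition on a design with these properties. For $x$ in a cell $Q$ as in (ii),

$$(\Pi_{a,b}V)(x)=\varphi_Q(x)^T\Gamma_{a,Q}^{-1}(nb^d)^{-1}\sum_{j\in I_a,\,X_j\in Q}\varphi_Q(X_j)V_j. \tag{15}$$

This smoother has at most $Cnb^d$ weights, each bounded by $C/(nb^d)$, and it reproduces polynomials of degree less than $p$. Taylor's formula and (A2) therefore give

$$\|\Pi_{a,b}m-m\|_\infty\le Cb^s,\qquad \operatorname{var}\{(\Pi_{a,b}Y)(x)\}\le C/(nb^d). \tag{16}$$

**Lemma 2** *Let $\xi_i$ be independent centred random elements of a separable Banach space, with finite moments of order $q\ge2$. For $y>0$,*

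$$P\Big\{\Big\|\sum\xi_i\Big\|\ge2\mathsf E\Big\|\sum\xi_i\Big\|+y\Big\}\le\exp\Big(-\frac{y^2}{3\sum\mathsf E\|\xi_i\|^2}\Big)+\frac{C_q}{y^q}\sum\mathsf E\|\xi_i\|^q.$$

For $q>2$ this follows from the Fuk–Nagaev inequality of Einmahl and Li (2008). For $q=2$ it follows from Chebyshev's inequality and the Efron–Stein bound $\operatorname{var}\|\sum\xi_i\|\le\sum\mathsf E\|\xi_i\|^2$.

**Lemma 3** *Let $\mathcal N$ be a centred Gaussian vector in $\mathbb R^N$, $N\ge3$, with unit variances, and let $\Psi(t)=P(|\mathcal N|\le t)$.*

*(i) Let $\xi_1,\dots,\xi_n$ be independent and centred with $|\xi_i|\le D$, and suppose that $n^{-1/2}\sum\xi_i$ has the covariance of $\mathcal N$. Then*

$$\sup_t\Big|P\Big(\Big|n^{-1/2}\sum\xi_i\Big|\le t\Big)-\Psi(t)\Big|\le C\{D^2\log^7(Nn)/n\}^{1/6}.$$

*(ii) If $\mathcal N'$ is another such Gaussian vector whose covariances are within $\Delta\le1$ of those of $\mathcal N$, then*

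$$\sup_t|P(|\mathcal N'|\le t)-\Psi(t)|\le C\Delta^{1/3}\log^{2/3}(2N/\Delta).$$

*(iii) $\Psi(t+y)-\Psi(t)\le Cy(\log N)^{1/2}$ for all $t$ and all $y>0$.*

Parts (i) and (iii) follow from Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017). Part (ii) is Theorem 2 of Chernozhukov et al. (2015), applied to $(\mathcal N,-\mathcal N)$.

### A.2 Proof of Propositions

*Proof of Proposition 1* Fix $a$, and write $\bar m_b=\bar m_{a+1,b}$ and $t_b=nb^{2s+d}$. For dyadic $b_0\le b\le b_1$, the numbers $t_b$ are at least 1 and grow geometrically. Also $b_0^s\le Cr$, $b_1^s\le Cr_\infty$ and $nb_0^d\ge r^{-2}\ge\ell^{3/2}$.

Step 1. Let $V_j=\psi_{b^{-s}}(Y_j)$. Then $|V_j|\le2b^{-s}$ and $\mathsf EV_j^2\le C$, and (13) gives $|\mathsf EV_j-m(X_j)|\le Cb^s$. Let $F$ be a cell of side $b$ and let $D\ge1$. By Bernstein's inequality, each coordinate of

$$(nb^d)^{-1}\sum_{j\in I_{a+1},\,X_j\in F}\varphi_F(X_j)(V_j-\mathsf EV_j)$$

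exceeds $Db^s$ in absolute value with probability at most $2\exp(-cDt_b)$.

Say that $F$ *fails* if $\sup_F|\bar m_b-m|>C_1b^s$, and write $t_F=t_b$. By (15) and (16), $C_1$ can be chosen so that

$$P(F\text{ fails})\le e^{-4t_F}.$$

Disjoint cells fail independently. Since $t_{b_1}\ge\ell$, no cell of side $b_1$ fails, except with probability $n^{-3}$.

Step 2. Take $\kappa\ge(1+2^p)C_1$, and let $i\in I_a$. If $X_i$ is in no failing cell, then no increment in (5) is clipped at $X_i$, and $|g_i|\le C_1b_0^s\le Cr$.

Suppose instead that the largest failing cell $F$ containing $X_i$ has side $b<b_1$. The terms of (5) with sides at least $2b$ telescope to $\bar m_{2b}(X_i)$. The remaining terms total at most $\sum_{b'\le b}2\kappa b'^s\le Cb^s$. Hence

$$|g_i|\le Cb^s\le Crt_F^{1/2},\qquad \sum_{j\in I_a,\,X_j\in F}g_j^2\le Ct_F. \tag{17}$$

Step 3. Let $\Omega_i$ be the indicator that the cell of side $b_1$ containing $X_i$ does not fail. By Step 2,

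$$\mathsf E\big(e^{2|g_i|/r}\Omega_i\big)\le C+\sum_b\exp(Ct_b^{1/2}-4t_b)\le C.$$

In $\sum_{i\in I_a}e^{|g_i|/r}\Omega_i$, the contributions of different cells of side $b_1$ are independent. The sum therefore has mean at most $Cn$ and variance at most $Cn^2b_1^d$. By Chebyshev's inequality it is at most $Cn$, except with probability $Cb_1^d\le Cn^{-c}$. This gives the first inequality in (11) up to a constant factor.

Step 4. Fix $E$ and $A\ge1$. Let $\mathcal F$ be the family of maximal failing cells that meet $E^+$. Its members are disjoint. Expanding the product of the factors $1+(e^{\Phi_A(t_F)}-1)$ gives

$$\exp\Big\{\sum_{F\in\mathcal F}\Phi_A(t_F)\Big\}\le\sum_{\mathcal A}\prod_{F\in\mathcal A}\big(e^{\Phi_A(t_F)}-1\big)\mathbf 1\{F\text{ fails}\}.$$

Here $\mathcal A$ runs over all families of pairwise disjoint cells that meet $E^+$ and have sides in $[b_0,b_1]$.

At most $C(1+\nu r^2)$ cells of each such side meet $E^+$, and $e^{\Phi_A(t)}-1\le t^2e^t/A$. By independence, the expectation of the right side is at most

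$$\prod_F\big(1+t_F^2e^{-3t_F}/A\big)\le\exp\{C(1+\nu r^2)/A\}.$$

By Markov's inequality and a union bound, except with probability $C/n$ we have, for every $E$,

$$\sum_{F\in\mathcal F}\Phi_A(t_F)\le C(1+\nu r^2)/A+2\ell. \tag{18}$$

Step 5. Take $A=1$, so that $\Phi_A(t_F)\ge t_F/2$. Step 2 and (18) give $\sum_{X_i\in E^+}g_i^2\le C\nu(r^2+u^2)$. Since $\max_i|g_i|\le Cr_\infty$, this sum is also at most $C\nu r_\infty^2$. It is therefore at most $C\nu\bar r^2$.

If $u<r$, take also $A=\Lambda$, and let $x\in E$. By (10), each cell $Q$ of side $H$ either lies in a maximal failing cell or meets none. At most $C\nu/k=C\ell\Lambda^2$ of these cells meet $E^+$. Those of the second kind have $\gamma_Q(x)\le Ckr^2\le C$, so together they contribute at most $C\ell\Lambda$ to $\sum_Q\Phi_\Lambda\{\gamma_Q(x)\}$.

The function $\Phi_\Lambda$ is increasing and superadditive, and $\Phi_\Lambda(Dy)\le D^2\Phi_\Lambda(y)$ for $D\ge1$. By (17) and (18), the cells of the first kind contribute at most

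$$C\sum_{F\in\mathcal F}\Phi_\Lambda(t_F)\le C(\nu r^2/\Lambda+\ell)\le C\ell\Lambda,$$

because $\nu r^2\le\nu/k=\ell\Lambda^2$.

All of (11) now holds with the right sides multiplied by a constant $B\ge1$. By convexity, $g/B\in\mathcal K_{a,s}$. ∎

*Proof of Proposition 2* It suffices to treat one fold $I_a$. Condition also on the responses in $I_{a+1}$, and suppose that $(g_i)_{i\in I_a}\in B\mathcal K_{a,s}$. For a cube $E$, regard $\xi_i=w_i(\cdot)\varepsilon_ig_i$ as an element of $C(E)$. These elements are independent and centred, and

$$\|\xi_i\|\le C\nu^{-1}|\varepsilon_ig_i|\,\mathbf 1\{X_i\in E^+\}.$$

By the second inequality in (11), $\sum\mathsf E\|\xi_i\|^2\le C\bar r^2/\nu$.

Next symmetrize with independent random signs, and put $Z=\nu^{-1}(\sum_{X_i\in E^+}\varepsilon_i^2g_i^2)^{1/2}$. Given the errors, Lemma 1 shows that the symmetrized process is sub-Gaussian with parameter $CZ$ at each point, and that its increments have parameter $CZ|x-y|/h$. Since $E$ has side at most $h$, Dudley's entropy bound gives

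$$\mathsf E\Big\|\sum\xi_i\Big\|\le C\mathsf EZ\le C\bar r\nu^{-1/2}.$$

The first inequality in (11) implies $\sum_i|g_i|^q\le Cnr^q$. Apply Lemma 2 with $y=D(u\bar r+z\rho_3)$ and sum over the cubes $E$. For a large constant $D$, the total probability is at most

$$C/n+Cy^{-q}\nu^{-q}nr^q=C/n+C(\rho_3/y)^q\le C/n+z^{-q}/4.$$

Finally, $u\bar r=ur+\rho_2\le\rho_1+2\rho_2$ by (4). Adding the four folds completes the proof. ∎

*Proof of Proposition 3* If $u\ge r$, there is no correction, and (11) gives

$$\|\mathrm{II}\|_\infty\le C\bar r^2\le C\min(u,r_\infty)^2\le C\rho_2.$$

Now let $u<r$. Fix $a$ and $x$, condition as in the previous proof, and write $T_Q=T_{a,Q}(x)$. The $T_Q$ are independent, since each involves only the errors in its own cell.

Put $\Delta_i'=\varepsilon_i-\hat\varepsilon_i'$ and $\Delta_i''=\varepsilon_i-\hat\varepsilon_i''$. The three families $(\varepsilon_i)$, $(\Delta_i')$ and $(\Delta_i'')$, indexed by $I_a$, are mutually independent. By (10) and (16), $\Delta_i'$ and $\Delta_i''$ have means bounded by $CH^s$ and second moments bounded by $C/k$. Moreover,

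$$\hat\varepsilon_i'\hat\varepsilon_i''-\check\varepsilon_i^2=\Delta_i'\Delta_i''-\varepsilon_i(\Delta_i'+\Delta_i''+2g_i)-g_i^2. \tag{19}$$

Taking expectations,

$$\Big|\sum_Q\mathsf ET_Q+\sum_{i\in I_a}w_i(x)g_i^2\Big|\le CH^{2s}. \tag{20}$$

Consider the contributions of the three terms of (19) to $T_Q$. The first has $L^2$ norm at most $C/\nu$, by Minkowski's inequality. The second has $L^2$ norm at most $C(1+\gamma_Q)^{1/2}/\nu$, because its summands are orthogonal. The third is bounded by $C\gamma_Q/\nu$. Hence $(\mathsf ET_Q^2)^{1/2}\le C(1+\gamma_Q)/\nu$, and

$$\eta_Q:=\mathsf E\min\Big(|T_Q|,\frac{T_Q^2}{\lambda}\Big)\le\frac C\nu\min\Big\{1+\gamma_Q,\frac{(1+\gamma_Q)^2}{\Lambda}\Big\}\le\frac C\nu\Big\{\frac1\Lambda+\Phi_\Lambda(\gamma_Q)\Big\}.$$

At most $C\ell\Lambda^2$ cells contribute, so (11) yields $\sum_Q\eta_Q\le C\ell\lambda$. By (13),

$$\sum_Q|\mathsf E\psi_\lambda(T_Q)-\mathsf ET_Q|\le C\ell\lambda,\qquad \sum_Q\operatorname{var}\psi_\lambda(T_Q)\le C\ell\lambda^2.$$

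Each clipped variable is bounded by $2\lambda$. By Bernstein's inequality and a union bound, their sum is within $C\ell\lambda$ of its mean at all $x\in\mathcal G$, except with probability $1/n$. Together with (20) and (10), this bounds the contribution of $I_a$ to II on $\mathcal G$ by $C(H^{2s}+\ell\lambda)\le C\rho_1$.

It remains to leave the grid. By (11) and (19), the sum $\sum_{i\in I_a}(|\hat\varepsilon_i'\hat\varepsilon_i''-\check\varepsilon_i^2|+g_i^2)$ has mean at most $Cn$. It is therefore at most $n^2$, except with probability $C/n$. The function $\psi$ is Lipschitz and $|w_i(x)-w_i(y)|\le Cn|x-y|$. Moving to the nearest grid point thus changes the contribution by at most $Cn^{-2}\le C\rho_1$. ∎

### A.3 Proof of Theorems

*Proof of Theorem 2* The errors used below have bounded $q$th moments. Multiplying all responses by a small constant makes them satisfy (A2) and changes only the constant $c$.

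Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to 1 on $\{|t|\le1/4\}$ and supported in $\{|t|<1/2\}$. For a cube $Q$ with centre $x_Q$ and side $b\le1$, put $\phi_Q(x)=\phi\{(x-x_Q)/b\}$. For disjoint cubes of side $b$ and arbitrary signs $\omega_Q$, the function $A\sum_Q\omega_Q\phi_Q$ lies in $\mathcal H(s,L)$ if $0\le A\le cb^s$. All priors below are independent of the design, so it suffices to bound the error probability averaged over the prior.

Step 1 (reduction for (8)). Let the errors be standard normal, and put $\bar h=\max\{h,(\ell/n)^{1/(2s+d)}\}$. By (A5), for some $\gamma>0$ the unit cube contains $J\ge n^\gamma$ disjoint cubes $\mathcal R_j$ of side $4\bar h$. Denote their centres by $x_j$.

Independently for each $j$, let $m$ vanish on $\mathcal R_j$ with probability $1/2$. Otherwise draw it there from a finitely supported prior $\pi_j$, specified in Steps 2 and 3. Set $m=0$ elsewhere.

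Condition on a design satisfying Lemma 1 for which every cube used in Steps 2 and 3, and its concentric cube of half the side, contains a number of points of the order of $n$ times its volume. By (14), such designs have probability tending to 1.

Let $\mathbf Y_j$ be the responses in $\mathcal R_j$. Estimating $\tilde\sigma^2(x_j)$ is equivalent to estimating

$$D_j=\sum_iw_i(x_j)Y_i^2-\tilde\sigma^2(x_j)=\sum_iw_i(x_j)\big[m^2(X_i)+2m(X_i)\{Y_i-m(X_i)\}\big].$$

Let $\mathbb P_0$ be the law of $\mathbf Y_j$ when $m=0$, in which case $D_j=0$. Let $\mathbb P_1$ be the joint law of $(m,\mathbf Y_j)$ under $\pi_j$. We will find $\Delta\ge c\{\min(\rho_1,e_n)+\rho_2\}$ and a joint law $\mathbb Q$, with $\mathbf Y_j$-marginal $\mathbb Q'$, such that

$$\mathbb Q(D_j>2\Delta)\ge\frac12,\qquad \int\frac{(d\mathbb Q')^2}{d\mathbb P_0}\le n^{\gamma/2},\qquad\int\frac{(d\mathbb Q)^2}{d\mathbb P_1}\le n^{\gamma/2}. \tag{21}$$

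Assume (21), and let $t=t(\mathbf Y_j)$ be any rule. Either $\mathbb Q'(|t|>\Delta)\ge1/4$ or $\mathbb Q(|t-D_j|>\Delta)\ge1/4$. By the Cauchy–Schwarz inequality, either $\mathbb P_0(|t|>\Delta)$ or $\mathbb P_1(|t-D_j|>\Delta)$ is then at least $n^{-\gamma/2}/16$. Under the prior, every rule thus misses $D_j$ by more than $\Delta$ with probability at least $n^{-\gamma/2}/32$.

Given all the data, the $D_j$ are independent. The conditional law of $D_j$ has finite support and depends only on $\mathbf Y_j$. The probability that a statistic is within $\Delta$ of every $D_j$ is therefore at most

$$\prod_{j=1}^J\mathsf E\max_tP(|t-D_j|\le\Delta\mid\mathbf Y_j)\le\big(1-n^{-\gamma/2}/32\big)^J\to0.$$

So (8) follows from (21). Below, $\epsilon>0$ is a small constant.

Step 2 (the case $u<r$). Define $b$ by $k_*=nb^d=\max(nH_1^d,\ell^2)$. Since $nH_1^d\le r^{-2}\le\nu/\ell$, we have $b=o(h)$. Place $N\asymp\nu/k_*$ disjoint cubes $Q$ of side $b$ in the neighbourhood of $x_j$ where Lemma 1 gives $w_i(x_j)\ge c/\nu$.

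Under $\pi_j$, let $m=A\sum_Q\omega_Q\phi_Q$ with independent symmetric signs and

$$A^2=\epsilon^2uk_*^{-1/2}=\epsilon^2\min(\rho_1,e_n)\le\epsilon^2b^{2s}.$$

Take $\mathbb Q=\mathbb P_1$. Given $m$, the variable $D_j$ is symmetric about $\sum_iw_i(x_j)m^2(X_i)\ge cA^2$. Also,

$$\int\frac{(d\mathbb Q')^2}{d\mathbb P_0}=\prod_Q\cosh\Big\{A^2\sum_i\phi_Q^2(X_i)\Big\}\le\exp(CNA^4k_*^2)\le\exp(C\epsilon^4\ell).$$

Thus (21) holds with $\Delta=cA^2$. This suffices, because $\rho_2\le\rho_1$ by (4) and $\rho_2\le u^2\le e_n$ by (A5).

Step 3 (the case $u\ge r$). Let $\pi_j$ be the point mass at $m=A\phi_{\mathcal R_j}$, where

$$A=\epsilon\{\ell/(n\bar h^d)\}^{1/2}=\epsilon\min(u,r_\infty)\le\epsilon\bar h^s.$$

Let $\mathbf m$ and $\mathbf w$ be the vectors of the $m(X_i)$ and the $w_i(x_j)$ for $X_i\in\mathcal R_j$. Their Euclidean norms satisfy $\|\mathbf m\|^2\le C\epsilon^2\ell$ and $\|\mathbf w\|^2\ge c/\nu$.

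Under $\mathbb Q$, let $\mathbf Y_j$ be normal with identity covariance and mean $\mathbf m+\epsilon\ell^{1/2}\mathbf w/\|\mathbf w\|$. Each integral in (21) is the exponential of the squared distance between two mean vectors, and so is at most $\exp(C\epsilon^2\ell)$.

Since $m(X_i)=A$ whenever $w_i(x_j)\ne0$, the median of $D_j$ under $\mathbb Q$ is

$$A^2+2A\epsilon\ell^{1/2}\|\mathbf w\|\ge c\epsilon^2\rho_2.$$

As $\rho_1\le\rho_2$ by (4), this proves (21), and hence (8).

Step 4 (proof of (9)). Let $\varepsilon_i=G_i+n^{1/q}\zeta_i\chi_i$. Here $G_i$ is standard normal, $\zeta_i$ is a symmetric sign, $\chi_i$ is Bernoulli with mean $1/n$, and all are independent. Let $m=A\sum_Q\omega_Q\phi_Q$ over the cells of side $b_0$, with $A=cr$ and independent symmetric signs.

Before conditioning on the design, consider the following event: Lemma 1 holds, some $\chi_i$ equals 1, and the first such $i$ satisfies $\phi_Q(X_i)=1$ for the cell $Q$ containing $X_i$. Its probability is at least $(1-e^{-1})c_f2^{-d}-o(1)$. On this event, condition on the design, on all the $\chi_j$, and on all signs other than $\omega_Q$ and $\zeta_i$. Then

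$$\tilde\sigma^2(X_i)=D_0-2A\omega_QD,\qquad D=\sum_jw_j(X_i)\phi_Q(X_j)Y_j,$$

where $D_0$ is a function of the responses and the conditioning variables.

Let $\mathbf Y'=(m(X_j)+G_j)_{j\le n}$. We have $D=D'+\zeta_in^{1/q}w_i(X_i)$, where $D'$ is a function of $\mathbf Y'$. For at least one value of $\zeta_i$, therefore,

$$|D|\ge n^{1/q}w_i(X_i)\ge cn^{1/q}/\nu.$$

Given $(\mathbf Y',\zeta_i)$, any statistic errs by at least $2A|D|$ for one of the two values of $\omega_Q$. Since $\zeta_i$ is independent of $(\omega_Q,\mathbf Y')$, the error exceeds $c\rho_3$ with conditional probability at least

$$\frac12\,\mathsf E\min_{\omega=\pm1}P(\omega_Q=\omega\mid\mathbf Y')=\frac12P\Big[N(0,1)>A\Big\{\sum_j\phi_Q^2(X_j)\Big\}^{1/2}\Big].$$

This is bounded away from zero, because $A^2\sum_j\phi_Q^2(X_j)\le Cr^2nb_0^d\le C$. ∎

*Proof of Corollary 1* If $\rho_n=o(d_n)$, then (A6) holds and Theorem 1 applies. Conversely, if such a statistic exists, Theorem 2 gives $\min(\rho_1,e_n)+\rho_2+\rho_3=o(d_n)$. Since $d_n=O(e_n)$, this forces $\rho_n=o(d_n)$.

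In the special case, $n^{-1/2}=o(e_n)$ and $\rho_2\le u^2=o(n^{-1/2})$, while

$$\rho_1=(n^{-9/5}\ell^{3/2})^{2s/(4s+1)},\qquad \rho_3=n^{1/q-s/(2s+1)-4/5}\ell^{1/2}.$$

These are $o(n^{-1/2})$ exactly under the two stated inequalities. ∎

*Proof of Theorem 3* All bounds below hold outside an event whose probability tends to zero uniformly.

Step 1. Let $\tau=n^{2/q+\delta/4}$, so that $\tau^2\le n^{-\delta/2}\nu$. The variables $\varepsilon_i^2-\sigma^2(X_i)$ have bounded moments of order $q/2$. Obtain $R_i$ by setting the $i$th of them to zero when its absolute value exceeds $\tau$, and then centring.

No truncation occurs, except with probability $Cn\tau^{-q/2}\to0$. The centring constants are bounded by $C\tau^{1-q/2}\le C\tau/n=o(e_n)$. Furthermore, $|R_i|\le2\tau$ and $c\le\mathsf ER_i^2\le C$.

By Lemma 1 and Taylor's formula, $|\sum_iw_i(x)\sigma^2(X_i)-\sigma^2(x)|\le Ch^\beta$. Assumption (A7) gives $h^\beta+\rho_n=o(e_n)$. Put $W(x)=\sum_iw_i(x)R_i$. Theorem 1, and Bernstein's inequality on $\mathcal G$, yield

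$$\|\hat\sigma^2-\sigma^2-W\|_\infty=o(e_n),\qquad\|W\|_\infty\le Cu. \tag{22}$$

Here and below, bounds extend from $\mathcal G$ to the cube because $\sum_i|w_i(x)-w_i(x')|\le Cn^{-4}$ for the nearest grid point $x'$.

Step 2. By Proposition 1 and (11), $\max_i|g_i|\le Cr\ell$. With (22), this gives $|\hat R_i-R_i|\le n^{-c}(1+|R_i|)$, and hence $|\hat R_i^2-R_i^2|\le Cn^{-c}(1+R_i^2)$.

Let $v_i$ denote either $\nu w_i(x)w_i(y)$ or its absolute value. Bernstein's inequality gives

$$\Big|\sum_iv_i(R_i^2-\mathsf ER_i^2)\Big|\le C(\tau^2\ell/\nu)^{1/2}\le n^{-c}$$

for all $x,y\in\mathcal G$. It follows that

$$\sup_{x,y}\nu\Big|\sum_iw_i(x)w_i(y)(\hat R_i^2-\mathsf ER_i^2)\Big|\le Cn^{-c}. \tag{23}$$

Since $V^2(x):=\operatorname{var}W(x)\asymp1/\nu$, we obtain $\|\hat V/V-1\|_\infty\le Cn^{-c}$.

Step 3. Let $\mathcal N$ be centred Gaussian with the covariance of $(W(x)/V(x))_{x\in\mathcal G}$, and let $\Psi$ be as in Lemma 3. By (22) and (23),

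$$\sup_x\frac{|\hat\sigma^2(x)-\sigma^2(x)|}{\hat V(x)}=\max_{x\in\mathcal G}\frac{|W(x)|}{V(x)}+o(\ell^{-1/2}).$$

Apply Lemma 3(i) with $D=C\tau(n/\nu)^{1/2}$, for which $D^2/n\le Cn^{-\delta/2}$, and then Lemma 3(iii). The distribution function of the left side is uniformly within $o(1)$ of $\Psi$.

Given the data, the multiplier process on $\mathcal G$ is Gaussian with unit variances. By (23), its covariances are within $Cn^{-c}$ of those of $\mathcal N$. On the event $\max_i|G_i|\le\ell$, the supremum defining $\hat Q(\alpha)$ exceeds the maximum over $\mathcal G$ by $O(1/n)$. Parts (ii) and (iii) of Lemma 3 show that its conditional distribution function is also uniformly within $o(1)$ of $\Psi$. Hence, for a deterministic sequence $\epsilon_n\to0$,

$$\Psi^{-1}(1-\alpha-\epsilon_n)\le\hat Q(\alpha)\le\Psi^{-1}(1-\alpha+\epsilon_n). \tag{24}$$

The function $\Psi$ is continuous and depends on the data only through the design. The coverage probability therefore tends to $1-\alpha$.

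Step 4. By Gaussian concentration, both ends of (24) are within $O(1)$ of the median $\mu_n$ of $\Psi$. Since at least $ch^{-d}$ coordinates of $\mathcal N$ are independent, $\mu_n\to\infty$. The half-width is thus $\{1+o(1)\}\mu_nV(x)$ uniformly in $x$. The same argument with $g_i=0$ gives the same expression for the infeasible band. ∎

*Proof of Theorem 4* Let $s_*$ be the largest element of $\mathcal S$ not exceeding $s$. For $t\le s_*$ we have $m\in\mathcal H(t,CL)$, and (A6) holds at $t$ because $\rho_1$ decreases with the smoothness. Since $\mathcal S$ has $O(\ell)$ elements, Proposition 1 holds for all such $t\in\mathcal S$ at once, except with probability $Cn^{-c}$.

If $\kappa_1\ge B$, the vector $(m(X_i))_{i\in I_a}$ then belongs to the set (12) at $t=s_*$. So does the selected pilot. By convexity and symmetry, the errors of the selected pilot lie in $2\kappa_1\mathcal K_{a,t}$ for every grid value $t\le s_*$. This pilot depends only on the design and on the responses in $I_{a+1}$, so Propositions 2 and 3 apply to it.

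Write $\hat\sigma_t^2-\tilde\sigma^2=\mathrm I+\mathrm{II}_t$, where I does not depend on $t$. By Proposition 3, $\|\mathrm{II}_t\|_\infty\le C_2\bar\rho(t)$ for all grid values $t\le s_*$, except with probability $Cn^{-c}$. The function $\bar\rho$ is nonincreasing, so $\kappa_2\ge2C_2$ implies $\hat s\ge s_*$. Consequently,

$$\|\hat\sigma^2_{\hat s}-\tilde\sigma^2\|_\infty\le\|\mathrm I\|_\infty+(C_2+\kappa_2)\bar\rho(s_*).$$

Bound I by Proposition 2 at smoothness $s_*$. Each $\log\rho_j$ is Lipschitz in $s$ with constant $C\ell$, and $s-s_*\le1/\ell$. Replacing $s_*$ by $s$ therefore costs only a constant factor, which proves (7).

The proof of Theorem 3 uses the estimator only through (7) and the bound $\max_i|g_i|\le Cr\ell$, and both hold here. ∎

## References

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

Cai L, Liu R, Wang S, Yang L (2019) Simultaneous confidence bands for mean and variance functions based on deterministic design. Stat Sin 29:505–525

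Cai L, Wang S (2023) Oracle-efficient global inference for variance function in nonparametric regression with missing covariates. Stat Sin 33:281–302

Cai L, Yang L (2015) A smooth simultaneous confidence band for conditional variance function. TEST 24:632–655

Catoni O (2012) Challenging the empirical mean and empirical variance: a deviation study. Ann Inst Henri Poincaré Probab Stat 48:1148–1185

Chernozhukov V, Chetverikov D, Kato K (2014) Anti-concentration and honest, adaptive confidence bands. Ann Stat 42:1787–1818

Chernozhukov V, Chetverikov D, Kato K (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab Theory Relat Fields 162:47–70

Chernozhukov V, Chetverikov D, Kato K (2017) Central limit theorems and bootstrap in high dimensions. Ann Probab 45:2309–2352

Devroye L, Lerasle M, Lugosi G, Oliveira RI (2016) Sub-Gaussian mean estimators. Ann Stat 44:2695–2725

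Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783

Einmahl U, Li D (2008) Characterization of LIL behavior in Banach space. Trans Am Math Soc 360:6677–6693

Fan J, Yao Q (1998) Efficient estimation of conditional variance functions in stochastic regression. Biometrika 85:645–660

Fisher A, Fisher V (2023) Three-way cross-fitting and pseudo-outcome regression for estimation of conditional effects and other linear functionals. arXiv:2306.07230

Hall P, Carroll RJ (1989) Variance function estimation in regression: the effect of estimating the mean. J R Stat Soc Ser B 51:3–14

Ingster YI, Suslina IA (2003) Nonparametric goodness-of-fit testing under Gaussian models. Springer, New York

Lepski OV (1991) On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl 35:454–466

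Newey WK, Robins JM (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3618

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Stat 36:646–664
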